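\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathds{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{Polynomial-Time Quantum Learning Advantage\\ up to the Entanglement-Breaking Limit of Qubit Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local noise removes the standard two-copy advantages in quantum state learning, and the polynomial-time separations known to survive it need the noise to be weak or correctable. We show that neither condition is necessary. Fix any qubit channel that is not entanglement breaking, and let it act independently on every qubit of every copy. We construct an $n$-qubit testing problem, tailored to this channel, that can be solved with a constant number of copies, constant-depth two-copy measurements and polynomial-time classical processing. Every adaptive single-copy learner facing the same noise needs $\Omega(2^{n^c})$ copies. The constants, including $c>0$, depend on the channel. The result covers depolarizing noise at every rate below $2/3$, although the quantum capacity is already zero at rate $1/3$. It also holds for erasure at every rate below one. The proof rests on a sharp criterion: joint measurements extract superadditive information from some ensemble with a shared hidden setting exactly when the qubit noise does not break entanglement. An interpolation argument turns any two-copy gain of this kind, however small, into an efficient separation. For amplitude damping of any strength below one, a second construction gives a $2^{\Omega(n)}$ lower bound even against a noiseless single-copy learner.
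\end{abstract}

\tableofcontents

\section{Introduction}

A learner that measures two copies of a quantum state together can need exponentially fewer samples than one that measures each copy on arrival~\cite{CCHL,ACQ,Huang}. Cotler, Gong and Kannan~\cite{CGK} asked how much of this advantage remains when the state reaches the learner through a noisy coupling. They proved that a single layer of local depolarizing noise makes two-copy purity testing and Pauli shadow tomography exponentially expensive. They restored an advantage for states lying in a holographic code, under erasure of rate below $1/48$, and they called for a characterization of the states whose features are stable under noise.

These results suggest that an efficient advantage needs the quantum information in the sample to be recoverable. If so, quantum capacity would set a hard limit. The efficient constructions that we know of are consistent with such a limit. One can place an ideal problem inside a quantum code, which requires correctable noise. Li, Ye and Deng~\cite{LYD} recently gave a polynomial-time Bell test for separable states, and their theorem again assumes weak noise.

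We show that this limit does not exist. Polynomial-time advantage persists under \emph{every} qubit noise channel that preserves some entanglement, however little. The table compares our range with the range in which no-cloning forbids the reliable recovery of even one encoded qubit~\cite{Bruss,BDS,GF}.

\begin{center}
\begin{tabular}{lcc}
\toprule
Noise of rate $\lambda$ on each qubit & Error correction impossible & Efficient advantage (this work)\\
\midrule
Depolarizing, $\rho\mapsto(1-\lambda)\rho+\lambda\one/2$ & $\lambda\ge 1/3$ & $\lambda<2/3$\\
Erasure & $\lambda\ge 1/2$ & $\lambda<1$\\
Amplitude damping & $\lambda\ge 1/2$ & $\lambda<1$\\
\bottomrule
\end{tabular}
\end{center}

Two obstacles arise near the entanglement-breaking boundary. First, a clean qubit can be obtained there only through a rare heralded event. Checking for that event disturbs the sample, and can lose more information than the qubit brings. We design the states so that the check is nearly optimal for a single-copy learner as well. Second, the resulting gain is tiny. It leaves the two-copy learner with very long lists of candidates for the symbols of a classical codeword. We detect the codeword from these lists without decoding it.

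The states are engineered for a known channel, and we do not claim that they occur in nature. Our results are therefore compatible with the task-specific lower bounds of~\cite{CGK}. They show that no task-independent version of those bounds can hold for qubit noise short of entanglement breaking. Whether polynomial-time advantage continues beyond that point is left open.

\section{Main Results}

Section~\ref{sec:main} states the separation. Sections~\ref{sec:gain} and~\ref{sec:amplify} describe the two halves of its proof, and Section~\ref{sec:loss} gives a stronger statement for amplitude damping. Formal statements and complete proofs are in the appendices.

\subsection{Efficient advantage without quantum capacity}\label{sec:main}

A learner receives copies of $\N^{\otimes n}(\rho)$, where $\N$ is a fixed single-site channel, and its own operations are ideal. This is the model of the state-learning lower bounds in~\cite{CGK}. It is also the model to which fault-tolerant uploading reduces a noisy experiment~\cite{KPC}. The learner must decide whether $\rho$ is a known null state or belongs to a known family of alternatives.

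\begin{theorem}[Efficient advantage up to entanglement breaking, informal]\label{thm:main}
Let $\N$ be a qubit channel that is not entanglement breaking, or the qubit erasure channel of any rate below one. There are a constant $c>0$ and efficiently preparable $n$-qubit testing problems with the following properties.
\begin{enumerate}
\item A constant number of noisy copies suffices to solve the problem, using constant-depth two-copy measurements and polynomial-time classical processing.
\item A learner that faces the same noise and keeps at most $\kappa$ qubits between copies needs $\Omega(2^{n^c-2\kappa})$ copies. This holds for arbitrary adaptive measurements and unlimited computation.
\end{enumerate}
All constants, including the degree of the polynomial, depend on $\N$.
\end{theorem}

\noindent The case $\kappa=0$ is that of single-copy measurements. The channel need not be unital or have any symmetry. In higher dimensions, the same conclusion holds for channels that are invertible as linear maps and have a distillable Choi state.

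\subsection{A sharp criterion for two-copy gain}\label{sec:gain}

The construction starts from an object of constant size. A \emph{hiding ensemble} encodes a uniform bit $x$ in a cell of a few qubits, using a random setting $\theta$. Its defining property is that the average over $x$ does not depend on $\theta$. Suppose that $t$ noisy cells share a setting and carry independent bits. Let $I_t$ be the largest amount of information about these bits that a joint measurement provides, when $\theta$ is revealed only after the measurement.

For example, encode $x$ in a random Pauli basis of one noiseless qubit. Then $I_1=1/3$. A Bell measurement on two cells gives the parity of their bits in all three bases, so $I_2\ge1>2I_1$.

\begin{theorem}[Criterion for two-copy gain]\label{thm:criterion}
A qubit channel has a hiding ensemble with $I_2>2I_1$ if and only if it is not entanglement breaking. For an entanglement-breaking channel, every hiding ensemble satisfies $I_t\le tI_1$ for all $t$.
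\end{theorem}

\noindent Entanglement distillation supplies a projector $\Pi$ on a noisy cell whose success heralds a nearly perfect qubit. When both cells are heralded, a Bell measurement gains information as in the example. The difficulty is that the best single-cell measurement may not commute with $\Pi$. We therefore add a further setting, in which the bit is a signal of size $\epsilon$ that is best read by measuring $\Pi$. We use this setting with probability $1-\epsilon^3$. A measurement that fails to respect $\Pi$ then loses order $\epsilon^2$, the Bell measurement gains order $\epsilon^3$, and the remaining terms have order $\epsilon^4$.

\subsection{From any gain to a polynomial-time separation}\label{sec:amplify}

\begin{theorem}[Amplification, informal]\label{thm:amplify}
If a finite-dimensional channel has a hiding ensemble with $I_2>2I_1$, then the conclusions of Theorem~\ref{thm:main} hold for it.
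\end{theorem}

\noindent In an alternative state, each copy carries a fresh random low-degree curve $f:\F_q\to\F_q^s$. The value $f(0)$ is written in a classical repetition code. Every other value $f(i)$ is the hash of a random string stored in a block of $O(\log q)$ cells. The settings and hash functions are secret and are the same in every copy. In the null state, the blocks are uncorrelated with each other and with the written value.

We choose the hash so that it discards $R$ bits per cell, where $I_1<R<I_2/2$. The inequality $R>I_1$ makes each block almost useless to a single-copy measurement. We prove that these small biases multiply across blocks, even when the measurement entangles the whole copy. The values of a curve of degree $k$ are $(k+1)$-wise independent, so the total bias is at most $2^{-k}$.

The inequality $R<I_2/2$ lets the two-copy learner confine the hash values of each block, taken over all its copies, to a sparse list. It then finds a nonzero low-degree polynomial that vanishes on all the lists. This polynomial must vanish on any low-degree curve passing through them, as in Dvir's proof of the finite-field Kakeya bound~\cite{Dvir,DW}. The learner therefore evaluates it at the written point. The result is zero for an alternative and nonzero for the null state, with high probability in both cases.

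\subsection{Lossy experiments against noiseless competitors}\label{sec:loss}

The bound of Theorem~\ref{thm:main} is a stretched exponential, and both learners suffer the noise. For amplitude damping, which models photon loss and spontaneous decay, we remove both restrictions.

\begin{theorem}[Advantage at every damping rate]\label{thm:loss}
Fix an amplitude-damping rate $\lambda<1$. For infinitely many $n$ there is an $n$-qubit testing problem that can be solved from $O((1-\lambda)^{-2})$ damped copies, using constant-depth two-copy measurements and polynomial-time linear algebra. A learner with $\kappa$ qubits of memory needs $\Omega(2^{cn-2\kappa})$ copies, even if its copies are noiseless. The depth and the constant $c>0$ depend only on $\lambda$.
\end{theorem}

\section{Outlook}

Efficient learning advantage does not require that quantum information survive the coupling in a recoverable form. For qubits it suffices that some entanglement survives, because classical redundancy can amplify rare heralded events.

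Three questions remain. The first concerns entanglement-breaking noise. Theorem~\ref{thm:criterion} shows that our method stops there, but it does not exclude other methods. The second is quantitative. Our constants can be very poor near the boundary, and we do not know whether $2^{n^c}$ can always be improved to $2^{\Omega(n)}$. The third is physical: one would like natural systems in which a local frame stays fixed between runs while the degrees of freedom written in that frame fluctuate with long-range correlations.

\appendix
\bigskip
\noindent{\LARGE\bf Appendices}

\paragraph{Roadmap.} Appendix~\ref{app:related} discusses earlier work. Appendices~\ref{app:defs} and~\ref{app:prelim} contain definitions and standard tools. Appendix~\ref{app:gain} proves Theorem~\ref{thm:criterion}. Appendix~\ref{app:amplify} proves Theorems~\ref{thm:amplify} and~\ref{thm:main}, and Appendix~\ref{app:loss} proves Theorem~\ref{thm:loss}.

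\section{Related Work}\label{app:related}

\paragraph{Learning from noisy copies.} The closest work is that of Li, Ye and Deng~\cite{LYD}. They hide shifted classical codewords in unknown local Pauli bases and detect them by Bell measurements between copies. For depolarizing noise below a constant threshold, they obtain a polynomial-time test by treating the hidden axes as unknowns in a linear system. We share their use of fresh codewords in fixed hidden bases, and Appendix~\ref{app:loss} uses a similar linearization. Their states are separable and come from constant-depth local circuits, which we do not claim for ours. Our contribution is the range of noise, together with the ensemble and the decoder that reach it.

\paragraph{Learning with a noisy memory.} Chen et al.~\cite{Loss} study channel learning in which the learner's memory suffers loss. By storing many qubits in the position of one excitation, they save an exponential factor at every loss rate below one. With blocks of fixed size, their protocol waits for all blocks to survive and so has exponential cost itself. Appendix~\ref{app:loss} uses a single-excitation encoding in a protocol with constant sample cost.

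\paragraph{Information revealed after a measurement.} The quantity $I_1$ belongs to the study of locking~\cite{Lock} and of discrimination with post-measurement information~\cite{BWW}. Accessible information is additive for independent ensembles (see~\cite{DLT}), and Lemma~\ref{lem:EB} adapts the usual chain-rule proof. Our extra setting uses the symmetric logarithmic derivative and the equality case of the Braunstein--Caves bound~\cite{BC}. Modifying a problem so as to pin down its optimizer is similar in spirit to Shor's channel extension~\cite{Shor}.

\paragraph{Coding and secret sharing.} The blocks use Wyner's coset coding~\cite{Wyner}, analyzed through R\'enyi norms as in privacy amplification~\cite{Hayashi}. The curve is Shamir's secret sharing~\cite{Shamir}, and our lower bound resembles local leakage resilience~\cite{BDIR}, except that the measurement may entangle all shares. The interpolation argument comes from the Kakeya bound and from curve mergers~\cite{Dvir,DW}. A related argument handles long lists in~\cite{GUV}.

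\section{Definitions}\label{app:defs}

Logarithms are to base two. Systems are finite dimensional, and POVMs have finitely many outcomes.

\begin{definition}[Noisy testing problem]
A testing problem consists of a null state $\rho_0$ and a finite family $\{\rho_\omega\}$ of states on $n$ sites. The learner receives copies of $\N^{\otimes n}(\rho)$, where $\rho$ is $\rho_0$ or one fixed $\rho_\omega$. It must reject $\rho_0$ and accept each $\rho_\omega$, with probability at least $2/3$ in every case. We write $\sigma_0$ and $\sigma_\omega$ for the noisy states.
\end{definition}

\begin{definition}[Learner with bounded memory]
A \emph{$\kappa$-memory learner} receives copies one at a time. It applies an arbitrary instrument to the new copy and its memory, chosen according to all earlier outcomes. It retains the classical outcome and at most $\kappa$ qubits.
\end{definition}

\begin{definition}[Efficient advantage]\label{def:adv}
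The channel $\N$ \emph{supports an efficient advantage} if there are constants $\ell,T,c>0$ and, for all large $n$, a testing problem with the following properties.
\begin{enumerate}
\item Each state is a mixture of tensor products of states on at most $\ell$ sites, taken from a fixed finite list. The label $\omega$ has polynomial length, and given the label the mixture can be sampled in classical polynomial time.
\item Some learner solves the problem with error $o(1)$ from $T$ pairs of copies. On each pair it performs a fixed tensor product of POVMs, each acting on at most $2\ell$ sites and taken from a fixed finite list. It processes the outcomes in classical polynomial time.
\item Every $\kappa$-memory learner needs $\Omega(2^{n^c-2\kappa})$ copies.
\end{enumerate}
\end{definition}

\begin{definition}[Hiding ensemble]
A hiding ensemble consists of a random \emph{setting} $\theta$ from a finite set $\Theta$, together with states $\rho_{\theta,x}$, $x\in\{0,1\}$, on a \emph{cell} of $\ell$ sites. We require that $(\rho_{\theta,0}+\rho_{\theta,1})/2$ be the same state $\bar\rho$ for every $\theta$. Put $\sigma_{\theta,x}=\N^{\otimes\ell}(\rho_{\theta,x})$ and $\bar\sigma=\N^{\otimes\ell}(\bar\rho)$, and define
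\[
I_t=\sup I(X_1,\dots,X_t;Y\mid\theta).
\]
Here the $X_j$ are uniform bits, independent of each other and of $\theta$. The variable $Y$ is the outcome of a POVM on $\sigma_{\theta,X_1}\otimes\dots\otimes\sigma_{\theta,X_t}$, and the supremum is over POVMs that do not depend on $\theta$.
\end{definition}

\begin{definition}[Distillable channel]\label{def:distill}
A channel $\N$ on $\C^d$ is \emph{distillable} if the identity map on one qubit is a limit of maps $\rho\mapsto B\,\N^{\otimes\ell}(A\rho A^\dagger)B^\dagger$. Here $\ell$ and the linear operators $A:\C^2\to(\C^d)^{\otimes\ell}$ and $B:(\C^d)^{\otimes\ell}\to\C^2$ are arbitrary.
\end{definition}

\noindent This holds whenever the Choi state of $\N$ is distillable in the usual sense. A distillation protocol has product Kraus operators $A^{\mathsf T}\otimes B$. One of them achieves at least the average fidelity with the maximally entangled state, and it produces a multiple of the Choi matrix of the map above.

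\section{Preliminaries}\label{app:prelim}

\subsection{Standard results}

\begin{fact}\label{fact:ent}
A channel is entanglement breaking if and only if its Choi state is separable, if and only if it has the form $\rho\mapsto\sum_\xi\tr(E_\xi\rho)\tau_\xi$ for a POVM $\{E_\xi\}$ and states $\tau_\xi$~\textnormal{\cite{HSR}}. A two-qubit state with positive partial transpose is separable~\textnormal{\cite{HHH96}}. Every entangled two-qubit state is distillable~\textnormal{\cite{HHH97}}.
\end{fact}

\begin{fact}[Duality for state discrimination, see~\cite{Watrous}]\label{fact:sdp}
For finitely many positive semidefinite operators $A_y$, the maximum of $\sum_y\tr(F_yA_y)$ over POVMs $\{F_y\}$ equals $\min\{\tr H: H\succeq A_y\text{ for all }y\}$.
\end{fact}

\begin{fact}[Riesz--Thorin, see~\cite{BL}]\label{fact:RT}
Suppose a linear map has norm at most $M_1$ from $L^1$ to $L^1$ and at most $M_2$ from $L^2$ to $L^2$, with complex scalars. For $0<\beta\le1/2$ and $\alpha=1/(1-\beta)$, its norm from $L^\alpha$ to $L^\alpha$ is at most $M_1^{1-2\beta}M_2^{2\beta}$.
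\end{fact}

\noindent All norms of functions below are taken with respect to probability measures.

\subsection{From one copy to adaptive learners}

For a random label $\omega$, define the \emph{one-copy bias}
\[
\varepsilon_1=\sup_{\{F_y\}}\ \E_\omega\sum_y\bigl|\tr F_y(\sigma_\omega-\sigma_0)\bigr|.
\]

\begin{lemma}\label{lem:hybrid}
For a $\kappa$-memory learner using $t$ copies, the acceptance probability on $\sigma_\omega$, averaged over $\omega$, differs from that on $\sigma_0$ by at most $t\,4^\kappa\varepsilon_1$.
\end{lemma}

\begin{proof}
In hybrid $j$, the first $j$ copies are $\sigma_0$ and the others are $\sigma_\omega$. Hybrids $j-1$ and $j$ differ only in copy $j$, and everything before that copy is independent of $\omega$. The first $j$ steps therefore act on copy $j$ as a fixed instrument $\{\mathcal I_y\}$ with a $\kappa$-qubit output, where $y$ is the whole transcript.

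Put $\Delta=\sigma_\omega-\sigma_0$. Expanding in the $4^\kappa$ Pauli operators gives $\|\mathcal I_y(\Delta)\|_1\le\sum_P|\tr P\,\mathcal I_y(\Delta)|$. For each $P$, the instrument followed by a measurement of $P$ is a POVM on the copy. Hence $\E_\omega\sum_y\|\mathcal I_y(\Delta)\|_1\le4^\kappa\varepsilon_1$. The later steps are the same channel in both hybrids and cannot increase the trace norm. Summing over $j$ proves the claim.
\end{proof}

\section{Two-Copy Gain and Entanglement Breaking}\label{app:gain}

\subsection{A heralded qubit}

We first replace the operators of Definition~\ref{def:distill} by isometries.

\begin{lemma}\label{lem:herald}
If $\N$ is distillable, then the identity map on one qubit is a limit of maps
\[
\rho\mapsto c^{-1}\,U^\dagger\N^{\otimes\ell}(V\rho V^\dagger)\,U,
\]
where $U,V:\C^2\to(\C^d)^{\otimes\ell}$ are isometries and $c>0$.
\end{lemma}

\begin{proof}
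Let $\Lambda(\rho)=B\N^{\otimes\ell}(A\rho A^\dagger)B^\dagger$ be close to the identity. Then $A$ and $B$ have rank two. Write $A=V_0A'$ and $B=B'U_0^\dagger$, with isometries $U_0,V_0$ and invertible $2\times2$ matrices $A',B'$.

Let $E$ be an isometry from $\C^2$ onto the spin-zero subspace of four qubits. This subspace is spanned by products of two singlets, so $G^{\otimes4}E=(\det G)^2E$ for every $2\times2$ matrix $G$. With $V=V_0^{\otimes4}E$ and $U=U_0^{\otimes4}E$, we get
\[
E^\dagger\Lambda^{\otimes4}(E\rho E^\dagger)E=|\det A'\det B'|^4\;U^\dagger\N^{\otimes4\ell}(V\rho V^\dagger)\,U.
\]
The left side tends to $\rho$ as $\Lambda$ tends to the identity.
\end{proof}

\subsection{Making the herald optimal}

\begin{theorem}\label{thm:gain}
Let $\N$ be a distillable channel on $\C^d$ that is invertible as a linear map. Then some hiding ensemble has $I_2>2I_1$.
\end{theorem}

\begin{proof}
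\emph{Step 1: information as a sum over outcomes.} For an operator $F\succeq0$ on one cell, let
\[
\phi_\theta(F)=\E_x\,\tr(F\sigma_{\theta,x})\log\frac{\tr(F\sigma_{\theta,x})}{\tr(F\bar\sigma)}.
\]
A POVM $\{F_y\}$ has $I(X;Y\mid\theta)=\E_\theta\sum_y\phi_\theta(F_y)$. Define $\phi^{(2)}_\theta$ in the same way for two cells, using $\sigma_{\theta,x}\otimes\sigma_{\theta,x'}$ and $\bar\sigma^{\otimes2}$. Then
\begin{equation}\label{eq:product}
\phi^{(2)}_\theta(F\otimes F')=\phi_\theta(F)\tr(F'\bar\sigma)+\tr(F\bar\sigma)\,\phi_\theta(F').
\end{equation}
The function $\phi_\theta$ is jointly continuous in $F$ and the states, and it is convex and homogeneous of degree one in $F$. When maximizing over decompositions of a projector, we may therefore use elements of rank at most one. By Carath\'eodory's theorem, their number can be bounded in terms of the dimension. All single-cell maxima below are thus taken over compact sets.

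Put $C(z)=1-h_2((1+z)/2)$, where $h_2$ is the binary entropy. Its power series gives $C(z)\le z^2$ and $C(z)=c_0z^2+O(z^4)$, with $c_0=1/(2\ln2)$.

\medskip\noindent\emph{Step 2: three Pauli settings.} Take $U,V,c$ from Lemma~\ref{lem:herald} and a small $\gamma>0$. For $P\in\{X,Y,Z\}$ define
\[
\bar\rho=(1-\gamma)\frac{VV^\dagger}{2}+\gamma\frac{\one}{d^\ell},\qquad
\rho_{P,x}=\bar\rho+(-1)^x(1-\gamma)\frac{VPV^\dagger}{2}.
\]
The state $\bar\rho$ has full rank. So does $\bar\sigma$, because a vector in its kernel would be annihilated by every output of the surjective map $\N^{\otimes\ell}$. Let $\Pi=UU^\dagger$ and $p=\tr(\Pi\bar\sigma)$. The cell has dimension greater than two, so $0<p<1$.

Write $\phi_*$ and $\phi_*^{(2)}$ for averages over the three Pauli settings. Let $a_{\rm in}$ and $a_{\rm out}$ be the maxima of $\sum_y\phi_*(F_y)$ over decompositions of $\Pi$ and of $\one-\Pi$, and put $a=a_{\rm in}+a_{\rm out}$. Let $b$ be the sum of $\phi^{(2)}_*$ over the four Bell projectors, embedded by $U\otimes U$.

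The ratios $a_{\rm in}/p$ and $b/p^2$ are continuous functions of the six qubit operators $U^\dagger\sigma_{P,x}U/p$. We can bring these operators arbitrarily close to $(\one+(-1)^xP)/2$, by first choosing $U,V$ and then taking $\gamma\ll c$. At this limit, a rank-one outcome with Bloch vector $\mathbf n$ yields $\frac13\sum_PC(n_P)\le\frac13$ bits, so $a_{\rm in}/p\le1/3$. The Bell outcome determines $x\oplus x'$ for each $P$, so $b/p^2\ge1$. We can therefore fix $U,V,\gamma$ such that
\begin{equation}\label{eq:bellgain}
b>2p\,a_{\rm in}.
\end{equation}
These choices are now frozen, and implied constants may depend on them.

\medskip\noindent\emph{Step 3: a fourth setting.} Put
\[
L=\Pi-p\one,\qquad \Delta=\tfrac12(L\bar\sigma+\bar\sigma L),\qquad \Gamma=(\N^{\otimes\ell})^{-1}(\Delta).
\]
The operator $\Delta$ is Hermitian and traceless, and hence so is $\Gamma$. For small $\epsilon>0$, the operators $\rho_{0,x}=\bar\rho+(-1)^x\epsilon\Gamma$ are states with average $\bar\rho$. Since $\bar\sigma$ has full rank, the ratio $\tr(F\Delta)/\tr(F\bar\sigma)$ is bounded over nonzero $F\succeq0$. Uniformly over POVMs $M=\{F_y\}$, we obtain
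\begin{equation}\label{eq:fisher}
\sum_y\phi_0(F_y)=\sum_y\tr(F_y\bar\sigma)\,C\!\left(\epsilon\frac{\tr F_y\Delta}{\tr F_y\bar\sigma}\right)=c_0\epsilon^2\mathcal F(M)+O(\epsilon^4),
\qquad \mathcal F(M)=\sum_y\frac{(\tr F_y\Delta)^2}{\tr F_y\bar\sigma}.
\end{equation}
The same boundedness shows that $\mathcal F$ is continuous. For $F=\ket v\bra v$, Cauchy--Schwarz gives
\[
(\tr F\Delta)^2=\bigl(\operatorname{Re}\bra v\bar\sigma L\ket v\bigr)^2\le\bra v\bar\sigma\ket v\,\bra vL\bar\sigma L\ket v.
\]
Every rank-one POVM therefore has $\mathcal F(M)\le\tr(\bar\sigma L^2)=p(1-p)=:\mathcal F_*$. Equality requires $\bar\sigma^{1/2}L\ket v$ to be proportional to $\bar\sigma^{1/2}\ket v$ for each element. Each $\ket v$ must then be an eigenvector of $L$, so $M$ refines $\{\Pi,\one-\Pi\}$. The two-outcome measurement $\{\Pi,\one-\Pi\}$ itself attains $\mathcal F_*$, because $\tr(\Pi\Delta)=p(1-p)$.

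\medskip\noindent\emph{Step 4: comparison.} Let $w=\epsilon^3$. Use the setting $0$ with probability $1-w$ and each Pauli setting with probability $w/3$. Let $M_\epsilon$ be an optimal single-cell POVM from the compact set of Step~1.

The Pauli settings contribute at most $w$ bits. Comparing $M_\epsilon$ with $\{\Pi,\one-\Pi\}$ by means of~\eqref{eq:fisher} gives $\mathcal F_*-\mathcal F(M_\epsilon)=O(\epsilon)$. Hence every limit point of $M_\epsilon$ as $\epsilon\to0$ refines $\{\Pi,\one-\Pi\}$. The sum of $\phi_*$ over the elements of $M_\epsilon$ is therefore at most $a+o(1)$, and
\begin{equation}\label{eq:I1}
I_1\le(1-w)c_0\epsilon^2\mathcal F_*+w\,(a+o(1))+O(\epsilon^4).
\end{equation}

On two cells, first measure $\Pi$ on each. If both succeed, perform the Bell measurement. Otherwise, finish on each cell with the decomposition attaining $a_{\rm in}$ or $a_{\rm out}$. By~\eqref{eq:product}, this yields $2a-2p\,a_{\rm in}+b$ bits on average over the Pauli settings. In the setting $0$, the outcome includes both results of measuring $\Pi$, so it yields at least $2c_0\epsilon^2\mathcal F_*-O(\epsilon^4)$ bits. Together with~\eqref{eq:I1}, this gives
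\[
I_2-2I_1\ge\epsilon^3\bigl(b-2p\,a_{\rm in}-o(1)\bigr)-O(\epsilon^4).
\]
By~\eqref{eq:bellgain}, the right side is positive for small $\epsilon$.
\end{proof}

The erasure channel enlarges the space and is not covered by Theorem~\ref{thm:gain}. It has a direct construction.

\begin{lemma}\label{lem:erasure}
The qubit erasure channel with survival probability $\eta>0$ has a hiding ensemble with $I_2>2I_1$.
\end{lemma}

\begin{proof}
Use one-qubit cells in the states $(\one+(-1)^xP)/2$, with $P$ uniform in $\{X,Y,Z\}$. The erasure flag can be measured without disturbance, so Step~2 above gives $I_1\le\eta/3$. On two cells, perform a Bell measurement if both survive, and measure a lone survivor in the $Z$ basis. This gives $I_2\ge\eta^2+2\eta(1-\eta)/3=2\eta/3+\eta^2/3$.
\end{proof}

\subsection{The converse}

\begin{lemma}\label{lem:EB}
If $\N$ is entanglement breaking, then every hiding ensemble has $I_t\le tI_1$.
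\end{lemma}

\begin{proof}
Write $\N^{\otimes\ell}(\rho)=\sum_\xi\tr(E_\xi\rho)\tau_\xi$, and let $\xi_j$ be the internal outcome on cell $j$. Given $\theta$, the $\xi_j$ are independent with law $\tr(E_\xi\bar\rho)$. They are therefore jointly independent of $\theta$. Also, $X_j$ is independent of $(X_{<j},\xi_{\ne j})$ given $\theta$. Hence
\[
I(X_1,\dots,X_t;Y\mid\theta)=\sum_jI(X_j;Y\mid\theta,X_{<j})\le\sum_jI(X_j;Y\mid\theta,X_{<j},\xi_{\ne j})=\sum_jI(X_j;Y\mid\theta,\xi_{\ne j}).
\]
The last step holds because $(X_j,Y)$ is independent of $X_{<j}$ given $(\theta,\xi_{\ne j})$. For each value of $\xi_{\ne j}$, the setting has its original law and $Y$ is the outcome of a fixed POVM on cell $j$. Each term is thus at most $I_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Lemma~\ref{lem:EB} treats entanglement-breaking channels. Any other qubit channel is distillable by Fact~\ref{fact:ent}, so by Theorem~\ref{thm:gain} it suffices to show that it is invertible.

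Suppose it is not. Its kernel consists of traceless operators and is closed under adjoints, so it contains a Pauli operator along some axis. Then $\N$ is unchanged by first reflecting the Bloch ball along that axis. This reflection is transposition in a suitable basis. The Choi state of $\N$ therefore has positive partial transpose, and Fact~\ref{fact:ent} makes $\N$ entanglement breaking, a contradiction.
\end{proof}

\section{Amplifying a Two-Copy Gain}\label{app:amplify}

\begin{theorem}[Formal version of Theorem~\ref{thm:amplify}]\label{thm:amplify-formal}
A channel that has a hiding ensemble with $I_2>2I_1$ supports an efficient advantage.
\end{theorem}

\subsection{Defining the task}

\paragraph{Constants.} Choose rationals $R,J$ with $I_1<R<J/2<I_2/2$. Note that $0<R<1$. Put
\[
g=J-2R,\qquad \zeta=g/4,\qquad T=\bigl\lceil 2\log(4|\Theta|)/g\bigr\rceil.
\]
Fix a two-cell POVM $\mathcal W$ with $I(X,X';Y\mid\theta)>J$. Equivalently, the entropy of $(X,X')$ given $(Y,\theta)$ is less than $2-J$. Approximating the posterior gives a strictly positive rational conditional distribution $\tilde P$ with
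\begin{equation}\label{eq:score}
\E\bigl[-\log\tilde P(X,X'\mid Y,\theta)\bigr]<2-J.
\end{equation}
Lemmas~\ref{lem:lists} and~\ref{lem:H} below provide constants $c_1,c_2>0$ that depend only on the choices made so far. Fix an integer $\mu$ such that $s=(1-R)\mu$ is an integer and
\begin{equation}\label{eq:mu}
c_1\mu\ge2,\qquad c_2\mu\ge2,\qquad \zeta r\ge2,\quad\text{where } r=2sT.
\end{equation}
The growing parameter is a power of two, $q$. Set $m=\mu\log q$ and $k=\lfloor q^{\zeta/4}\rfloor$.

\paragraph{Hash functions.} Identify $\{0,1\}^m$ with $\F_{2^m}$. For $u\ne0$ and $v$ in this field, let $h(x)$ consist of the first $(1-R)m$ bits of $ux+v$, read as an element of $\F_q^s$. There are fewer than $4^m$ choices of $(u,v)$, and a random $h$ means a uniform such pair. Every fiber of $h$ has size $K=2^{Rm}$.

\paragraph{States.} The system has one block of $m$ cells for each nonzero $i\in\F_q$. It also has a register that stores an element of $\F_q^s$. Since $I_2>0$, two single-site states have different images under $\N$. The register stores each bit as $q$ repetitions of one of these two states. Single-site measurements and a threshold count read it with error $o(1)$.

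The label $\omega$ specifies, for each block $i$, a string of settings $\theta_i\in\Theta^m$ and a hash function $h_i$. A random label has all settings and hash functions independent. One copy of $\rho_\omega$ is prepared as follows.
\begin{enumerate}
\item Draw $f=(f_1,\dots,f_s)$, whose entries are independent uniform polynomials over $\F_q$ of degree at most $k$.
\item Store $f(0)$ in the register.
\item For each $i\ne0$, draw $x_i$ uniformly from $h_i^{-1}(f(i))$, and prepare block $i$ in the state $\bigotimes_{j=1}^m\rho_{\theta_{ij},x_{ij}}$.
\end{enumerate}
In the null state $\rho_0$, the register stores a uniform element and every cell is in the state $\bar\rho$. The number of sites is $\Theta(q\log q)$, and property~1 of Definition~\ref{def:adv} holds.

\subsection{A polynomial-time two-copy test}

The learner takes $T$ pairs of copies and proceeds as follows.
\begin{enumerate}
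\item In each pair, measure corresponding cells with $\mathcal W$. Call the outcome $y^t_{ij}$ for pair $t$, block $i$ and cell $j$. Read the $2T$ registers to obtain a point $z\in\F_q^r$.
\item For each block $i$, form a list $\Lambda_i\subseteq\F_q^r$. It consists of the points $(h(x^1),\dots,h(x^{2T}))$, taken over all hash functions $h$, all $\vartheta\in\Theta^m$ and all strings $x^1,\dots,x^{2T}\in\{0,1\}^m$ that satisfy
\begin{equation}\label{eq:list}
\prod_{t=1}^T\prod_{j=1}^m\tilde P\bigl(x^{2t-1}_j,x^{2t}_j\mid y^t_{ij},\vartheta_j\bigr)\ge2^{-mT(2-J)}.
\end{equation}
\item Using only the lists, find a nonzero polynomial $Q$ in $r$ variables over $\F_q$ that vanishes on $\bigcup_i\Lambda_i$ and has total degree at most $D=\lfloor(q-2)/k\rfloor$.
\item Accept if and only if $Q(z)=0$.
\end{enumerate}
Step~2 examines $2^{O(m)}=q^{O(1)}$ candidates per block. Step~3 is a homogeneous linear system of size $q^{O(1)}$. The running time is therefore polynomial.

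For an alternative state, let $G:\F_q\to\F_q^r$ be the concatenation of the curves $f$ drawn in the $2T$ copies.

\begin{lemma}\label{lem:lists}
Every list has size at most $q^{r(1-\zeta)}$. Moreover, there is a constant $c_1>0$, independent of $\mu$ and $q$, such that $\Pr[G(i)\notin\Lambda_i]\le2^{-c_1m}$ for each $i\ne0$ when the state is $\rho_\omega$ with $\omega$ random.
\end{lemma}

\begin{proof}
For fixed $\vartheta$, the left side of~\eqref{eq:list} is a probability distribution on tuples of strings. So at most $2^{mT(2-J)}=q^r2^{-mTg}$ tuples qualify. There are at most $(4|\Theta|)^m\le2^{mTg/2}$ choices of $(\vartheta,h)$. Since $2mT\ge r\log q$, we get $|\Lambda_i|\le q^r2^{-mTg/2}\le q^{r(1-\zeta)}$.

Now fix a block. In each copy $f(i)$ is uniform, so $x_i$ is uniform on $\{0,1\}^m$ for every $\omega$. The data at position $j$ consist of one setting, $2T$ bits and $T$ outcomes, and they are independent and identically distributed over $j$. Evaluate the left side of~\eqref{eq:list} at the true settings and strings. Its negative logarithm is a sum of $m$ independent bounded variables, whose common mean is less than $T(2-J)$ by~\eqref{eq:score}. Hoeffding's inequality shows that~\eqref{eq:list} fails with probability at most $2^{-c_1m}$. When it holds, the choice $h=h_i$ puts $G(i)$ in the list.
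\end{proof}

\begin{lemma}\label{lem:test}
For large $q$, Step~3 always succeeds. The test rejects $\rho_0$ with probability $1-o(1)$. It accepts $\rho_\omega$ with probability $1-o(1)$ on average over $\omega$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:lists} and~\eqref{eq:mu}, the union of the lists has at most $q^{1+r(1-\zeta)}\le q^{r(1-\zeta/2)}$ points. The number of available monomials is
\[
\binom{D+r}{r}\ge\frac{(D+1)^r}{r!}\ge\frac1{r!}\Bigl(\frac{q-1}{k}\Bigr)^r=\Omega\bigl(q^{r(1-\zeta/4)}\bigr).
\]
For large $q$ there are more unknowns than equations, so $Q$ exists.

For a random alternative, $G(i)\in\Lambda_i$ for all $i\ne0$, except with probability at most $q2^{-c_1m}\le1/q$. In that case the univariate polynomial $Q\circ G$ has $q-1$ roots and degree at most $Dk\le q-2$. It is identically zero, so $Q(G(0))=0$. The registers store $G(0)$.

For the null state, the registers store a uniform point of $\F_q^r$ that is independent of the lists. By the Schwartz--Zippel lemma, $Q$ vanishes there with probability at most $D/q\le1/k$. In both cases, reading the registers adds $o(1)$ to the error.
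\end{proof}

\subsection{Lower bound for arbitrary single-copy measurements}

A single-copy measurement may entangle all cells of all blocks. We control it by converting the bound $I_1<R$ into an operator inequality that is preserved under tensor products. Write $\nu=(\theta,x)$ for the random label of one cell.

\begin{lemma}\label{lem:H}
There are constants $\beta\in(0,1/2]$ and $c_2>0$, and an operator $H\succeq0$ on one cell with $\tr H\le2^{\beta R-c_2}$, such that the following holds with $\alpha=1/(1-\beta)$. For every $t$, every $F\succeq0$ on $t$ cells, and independent labels $\nu_1,\dots,\nu_t$,
\[
\bigl\|\tr F(\sigma_{\nu_1}\otimes\dots\otimes\sigma_{\nu_t})\bigr\|_{L^\alpha(\nu_1,\dots,\nu_t)}\le\tr\bigl(FH^{\otimes t}\bigr).
\]
\end{lemma}

\begin{proof}
For a single-cell POVM, put $p_y=\tr(F_y\bar\sigma)$ and $Z_y(\nu)=\tr(F_y\sigma_\nu)/p_y$, omitting outcomes with $p_y=0$. The hiding property gives $0\le Z_y\le2$, $\E Z_y=1$ and $\sum_yp_y\,\E[Z_y\log Z_y]\le I_1$. Uniformly for $Z\in[0,2]$, we have $Z^\alpha=Z+\beta Z\ln Z+O(\beta^2)$. Also $\|Z_y\|_\alpha\le\E Z_y^\alpha$, since the right side is at least one. Hence, for every POVM,
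\[
\sum_y\|\tr F_y\sigma_\nu\|_\alpha\le1+\beta I_1\ln2+O(\beta^2).
\]
Because $I_1<R$, we can fix $\beta$ and $c_2>0$ so that the right side is at most $2^{\beta R-c_2}$.

Let $\mathcal A$ be the set of operators $\E_\nu[e(\nu)\sigma_\nu]$ with $e\ge0$ and $\|e\|_{1/\beta}\le1$. For any finite collection $\{A_y\}\subseteq\mathcal A$ and any POVM, H\"older's inequality gives $\sum_y\tr(F_yA_y)\le2^{\beta R-c_2}$. By Fact~\ref{fact:sdp}, some $H\succeq0$ of trace at most $2^{\beta R-c_2}$ dominates this collection. Positive operators of bounded trace form a compact set, so one such $H$ dominates all of $\mathcal A$. That is,
\[
\E_\nu[e(\nu)\sigma_\nu]\preceq\|e\|_{1/\beta}\,H\qquad\text{for all }e\ge0.
\]
Now let $e\ge0$ be a function of $t$ labels. Applying this inequality to the last label, with the others fixed, gives
\[
\E\bigl[e\,\sigma_{\nu_1}\otimes\dots\otimes\sigma_{\nu_t}\bigr]\preceq\E\bigl[\|e(\nu_1,\dots,\nu_{t-1},\cdot)\|_{1/\beta}\;\sigma_{\nu_1}\otimes\dots\otimes\sigma_{\nu_{t-1}}\bigr]\otimes H.
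\]
By induction, the left side is at most $\|e\|_{1/\beta}H^{\otimes t}$. Take the trace against $F$ and maximize over $\|e\|_{1/\beta}\le1$.
\end{proof}

For a block $i$ and a value $z\in\F_q^s$, define
\[
\Delta_{i,z}=\frac1K\sum_{x\in h_i^{-1}(z)}\ \bigotimes_{j=1}^m\sigma_{\theta_{ij},x_j}\;-\;\bar\sigma^{\otimes m}.
\]
The fibers of $h_i$ partition $\{0,1\}^m$. The hiding property therefore gives $\E_z\Delta_{i,z}=0$ for every $\omega$, where $z$ is uniform.

\begin{lemma}[Biases multiply across blocks]\label{lem:xor}
Put $\delta=2\cdot2^{-c_2m}$. For every set $S$ of blocks, all fixed values $z_i$, and every POVM $\{F_y\}$ on these blocks,
\[
\E_\omega\sum_y\Bigl|\tr F_y\bigotimes_{i\in S}\Delta_{i,z_i}\Bigr|\le\delta^{|S|}.
\]
\end{lemma}

\begin{proof}
Define a linear map from functions on $\{0,1\}^m$ to functions of the random hash $h$ by
\[
(\mathcal T_z\psi)(h)=\frac1K\sum_{x\in h^{-1}(z)}\psi(x)-\E_x\psi(x).
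\]
The fiber consists of the points $u^{-1}(z'-v)$, where $z'$ ranges over the $K$ strings with prefix $z$. Each of these points is uniform, and any two form a uniform pair of distinct points. The values of $\psi$ at two of them have covariance $-\operatorname{Var}(\psi)/(2^m-1)\le0$. Thus $\mathcal T_z$ has norm at most $K^{-1/2}$ on $L^2$, and $\mathcal T=\bigotimes_{i\in S}\mathcal T_{z_i}$ has norm at most $K^{-|S|/2}$ on $L^2$.

The map $\mathcal T$ is also a signed sum of $2^{|S|}$ averaging operators, each of which is a contraction on $L^1$. By Fact~\ref{fact:RT}, its norm on $L^\alpha$ is at most $(2K^{-\beta})^{|S|}$.

Fix $y$. Let $\theta$ and $x$ denote all settings and bits in the blocks of $S$, and put
\[
\psi_\theta(x)=\tr F_y\bigotimes_{i\in S}\bigotimes_{j=1}^m\sigma_{\theta_{ij},x_{ij}}.
\]
By the hiding property, $\tr F_y\bigotimes_i\Delta_{i,z_i}$ is the value of $\mathcal T\psi_\theta$ at $(h_i)_{i\in S}$. Jensen's inequality and Lemma~\ref{lem:H} give
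\[
\E_\omega\Bigl|\tr F_y\bigotimes_{i\in S}\Delta_{i,z_i}\Bigr|
\le\E_\theta\|\mathcal T\psi_\theta\|_\alpha
\le(2K^{-\beta})^{|S|}\,\|\psi_\theta(x)\|_{L^\alpha(\theta,x)}
\le(2K^{-\beta})^{|S|}\tr\bigl(F_yH^{\otimes m|S|}\bigr).
\]
Summing over $y$ yields $(2K^{-\beta}(\tr H)^m)^{|S|}\le\delta^{|S|}$.
\end{proof}

\begin{lemma}\label{lem:bias}
For large $q$, the one-copy bias satisfies $\varepsilon_1\le2^{-k}$.
\end{lemma}

\begin{proof}
Let $\tau_z$ be the noisy state of a register storing $z$. Expanding each block as $\bar\sigma^{\otimes m}+\Delta_{i,f(i)}$ gives
\[
\sigma_\omega-\sigma_0=\sum_{S\ne\emptyset}\E_f\Bigl[\tau_{f(0)}\otimes\bigotimes_{i\in S}\Delta_{i,f(i)}\otimes\bigotimes_{i\notin S}\bar\sigma^{\otimes m}\Bigr].
\]
The values of $f$ at any $k+1$ points are independent and uniform. All terms with $|S|\le k$ therefore vanish.

For a larger set $S$, fix $f$. The register and the blocks outside $S$ are then in a state that does not depend on $\omega$. Absorbing this state into the measurement leaves a POVM on the blocks of $S$, to which Lemma~\ref{lem:xor} applies. By~\eqref{eq:mu} we have $q\delta\le2/q\le1/2$. Hence
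\[
\varepsilon_1\le\sum_{j>k}\binom{q-1}{j}\delta^j\le\sum_{j>k}(q\delta)^j\le2^{-k}.\qedhere
\]
\end{proof}

\subsection{Completing the separation}

\begin{proof}[Proof of Theorem~\ref{thm:amplify-formal}]
Given $n$, take the largest $q$ for which the construction fits on $n$ sites, and fill the unused sites with a fixed state. Then $q=\Theta(n/\log n)$, so $k\ge n^c$ for $c=\zeta/5$ and large $n$.

By Lemma~\ref{lem:test} and Markov's inequality, the test has error $o(1)$ on every label outside a set of probability $o(1)$. Remove this set from the family of alternatives. Properties~1 and~2 of Definition~\ref{def:adv} then hold.

A learner that solves the remaining problem has an acceptance gap of at least $1/3-o(1)$ under the original distribution of $\omega$. If it has $\kappa$ qubits of memory and uses $t$ copies, Lemmas~\ref{lem:hybrid} and~\ref{lem:bias} give $t\,4^\kappa2^{-k}\ge1/3-o(1)$. This is property~3.
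\end{proof}

\begin{theorem}[Formal version of Theorem~\ref{thm:main}]
The following channels support an efficient advantage: every qubit channel that is not entanglement breaking, the qubit erasure channel of any rate below one, and every distillable channel on $\C^d$ that is invertible as a linear map.
\end{theorem}

\begin{proof}
Combine Theorem~\ref{thm:amplify-formal} with Theorem~\ref{thm:criterion}, Lemma~\ref{lem:erasure} and Theorem~\ref{thm:gain}, respectively.
\end{proof}

\begin{remark}
The inequality~\eqref{eq:score} is strict and its score is bounded. The register readout also has a constant margin. The test therefore still works if each constant-size measurement suffers an independent fault with a sufficiently small constant probability, which depends on $\N$. No error correction is needed in the learner's device.
\end{remark}

\section{Amplitude Damping at Every Rate}\label{app:loss}

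We prove Theorem~\ref{thm:loss}. Put $\eta=1-\lambda$. In this appendix $q$ is a sufficiently large \emph{constant} power of four, depending only on $\eta$, and the growing parameter is the number $N$ of cells.

\subsection{Defining the task}

A cell consists of $q$ qubits holding exactly one excitation, so $n=qN$. We identify its state space with $\C^q$, with basis indexed by $\F_q$. Damping leaves the state of a cell intact with probability $\eta$ and otherwise replaces it by the orthogonal vacuum state.

Let $\Tr:\F_q\to\F_2$ be the field trace, and put $X_a\ket z=\ket{z+a}$ and $Z_b\ket z=(-1)^{\Tr(bz)}\ket z$. For $w=(a,b)$, let $W_w$ be a Hermitian unitary multiple of $X_aZ_b$. Two such operators commute exactly when $\Tr[w,w']=0$, where $[w,w']=ab'+a'b$. In particular, the operators on any line $\F_q\theta$, with $\theta\in\F_q^2\setminus\{0\}$, commute. Choose their signs so that they form a group. Its joint eigenstates are
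\[
\psi_{\theta,x}=\frac1q\sum_{a\in\F_q}(-1)^{\Tr(ax)}\,W_{a\theta},\qquad x\in\F_q.
\]
Label the Bell outcomes by $u\in\F_q^2$ so that $(X_aZ_b)^{\otimes2}$ has eigenvalue $(-1)^{\Tr[w,u]}$. Then $W_w^{\otimes2}$ has eigenvalue $(-1)^{\Tr([w,u]+ab)}$. Apply this to all $w$ on the line through $\theta=(\theta',\theta'')$, and use $\Tr(z^2)=\Tr(z)$. The outcome on $\psi_{\theta,x}\otimes\psi_{\theta,x'}$ always satisfies
\begin{equation}\label{eq:bell}
x+x'=[\theta,u]+\sqrt{\theta'\theta''}.
\end{equation}

Fix a linear code $\mathcal C\subseteq\F_q^N$ of dimension $\lfloor\eta^2N/8\rfloor$ whose dual has distance greater than $k=\lfloor\eta^2N/16\rfloor$. For square $q$ and infinitely many $N$, algebraic-geometry codes of any dimension $K$ and distance at least $N-K-N/(\sqrt q-1)$ can be constructed in polynomial time~\cite{Shum}. For large $q$, the dual of one of these serves as $\mathcal C$.

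The label $\omega$ consists of independent uniform $\theta_i\in\F_q^2\setminus\{0\}$ and $v_i\in\F_q$, for $i\le N$. The alternatives are
\[
\rho_\omega=\E_{x\in\mathcal C}\bigotimes_{i=1}^N\psi_{\theta_i,\,x_i+v_i},
\]
and $\rho_0$ is maximally mixed on $(\C^q)^{\otimes N}$.

\subsection{The two-copy test}

Take $T=\lceil16/\eta^2\rceil$ pairs of copies. Let $S_t$ be the set of cells that survive in both copies of pair $t$. Perform a Bell measurement on these cells, with outcomes $u_i^t$. Consider the homogeneous $\F_q$-linear system
\[
x^t\in\mathcal C,\qquad x^t_i=[\vartheta_i,u^t_i]+e_i\qquad(t\le T,\ i\in S_t),
\]
in the unknowns $x^t\in\F_q^N$, $\vartheta_i\in\F_q^2$ and $e_i\in\F_q$. Accept if for every $i$ there is a solution with $\vartheta_i\ne0$. Gaussian elimination decides this. The shifts $v_i$ cancel in~\eqref{eq:bell}, so every alternative is accepted with certainty.

Now let the state be $\rho_0$. With probability $1-o(1)$, all the sets $S_t$ have size at least $\eta^2N/2$. Condition on such sets. The outcomes $u_i^t$ are independent and uniform.

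If the test accepts, then a uniform solution has $\vartheta_i=0$ with probability at most $1/q$ for each $i$. Some solution therefore has $\vartheta_i=0$ for at most $N/q\le\eta^2N/8$ indices. A fixed assignment of this kind must satisfy at least $3T\eta^2N/8$ equations with $\vartheta_i\ne0$, and these hold independently with probability $1/q$ each. There are at most $q^{3N+T\eta^2N/8}$ assignments. The conditional acceptance probability is thus at most $q^{3N-T\eta^2N/4}\le q^{-N}$.

\subsection{Lower bound for noiseless copies}

For a unit vector $\ket\varphi\in(\C^q)^{\otimes N}$, write $\langle\cdot\rangle$ for expectation in $\ket\varphi$. Then
\[
q^N\bra\varphi\rho_\omega\ket\varphi-1=\sum_{a\in\mathcal C^\perp\setminus\{0\}}(-1)^{\Tr(a\cdot v)}\Bigl\langle\bigotimes_iW_{a_i\theta_i}\Bigr\rangle.
\]
When we square this and average over $v$, the cross terms vanish.

Suppose $a$ has support $S$. The labels $a_i\theta_i$ for $i\in S$ are independent and uniform among the nonzero labels. The squared expectations of all $q^{2|S|}$ Pauli operators on $S$ sum to $q^{|S|}$ times the purity of the reduced state. The term of $a$ therefore has mean square at most $(q/(q^2-1))^{|S|}$. By the Singleton bound, at most $q^{|S|-k}$ nonzero words of $\mathcal C^\perp$ have support $S$. For large $q$ and $N$, we obtain
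\[
\E_\omega\bigl(q^N\bra\varphi\rho_\omega\ket\varphi-1\bigr)^2\le q^{-k}\sum_S\Bigl(\frac{q^2}{q^2-1}\Bigr)^{|S|}\le q^{-k}3^N\le4^{-N}.
\]
Any POVM can be restricted to the support of $\rho_0$ and refined to rank one. Cauchy--Schwarz then bounds the one-copy bias of the noiseless states by $2^{-N}$. By Lemma~\ref{lem:hybrid}, a $\kappa$-memory learner needs $\Omega(2^{N-2\kappa})$ copies. This proves Theorem~\ref{thm:loss} with $c=1/q$. \qed

\end{document}
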